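# Sharp Communication Bounds for Stationary Convolution Algorithms, Beyond Loop Reordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Demmel and Dinh found, up to a constant factor, the least data movement among all reorderings of the loops of a convolutional layer. We prove a bound with a sharp constant for algorithms that may also change the arithmetic. They apply arbitrary smooth maps to a cache of $M$ words, while main memory only supplies the inputs and accumulates partial sums of the outputs. Suppose that one of the three arrays is *stationary*, meaning that it is moved $O(1)$ times per entry. Then $(2-o(1))L$ words must be moved, provided that $M\to\infty$ and all three arrays have size $o(L)$. Here $L=BCKWH(RS\sigma_w\sigma_h/M)^{1/2}$ when the strides divide the filter sizes. A tiling attains this bound when the filter is small relative to the image and the cache. For a stationary output and data-independent accesses, the bound also holds over every finite field. Without stationarity, we extend the Demmel–Dinh bound to the real algorithms of this model, up to a constant factor.

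## 1 Introduction

Much of the time and energy spent on a convolutional neural net (CNN) goes into moving data between main memory and cache. One can try to cut this traffic by reordering the arithmetic, or by replacing it, as the Winograd, FFT and Strassen methods do. We ask how much the second option can gain when main memory is used only for inputs and partial sums.

A convolutional layer computes

$$
\begin{aligned}
&\text{for }\{b,c,k,w,h,r,s\}=0:\{B,C,K,W,H,R,S\}-1\\
&\qquad Out(k,h,w,b)\mathrel{+}=Image(r+\sigma_w w,\,s+\sigma_h h,\,c,b)\times Filter(k,r,s,c).
\end{aligned}\tag{1}
$$

Put $N=BCKWHRS$. Demmel and Dinh [DD18, Theorem 1] proved that every reordering of (1) with a cache of $M$ words moves

$$
\Omega\Big(\max\big(|Out|,\ |Image|,\ |Filter|,\ N/M,\ BCKWH(RS\sigma_w\sigma_h/M)^{1/2}\big)\Big)\tag{2}
$$

words, and they gave matching tilings. Chen, Demmel, Dinh, Haberle and Holtz [CDD+22] supplied the constants $9/4$ and $2$ for the last two terms, up to an additive $O(M)$. Related bounds appear in [CHW20, OIT+21], and [ZXT21] also treats the computation graph of Winograd's method. Each of these results fixes the arithmetic in advance.

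Our first contribution is that the constant 2 survives when the arithmetic is left free. Consider a real algorithm that applies any twice continuously differentiable maps in cache, reads only inputs from main memory, and sends back only partial sums. If one array is stationary, $M\to\infty$, and all arrays have size $o(L)$, then it moves at least

$$
(2-o(1))\,L,\qquad L=BCKWH\,\Gamma/\sqrt M,
$$

words (Theorem 1). The factor $\Gamma$ is defined in Section 2, and equals $(RS\sigma_w\sigma_h)^{1/2}$ when the strides divide the filter sizes. With a stationary output, the same holds over any finite field, for arbitrary operations on the cache and a fixed access sequence. A standard tiling attains the bound for filters that are small relative to the image and the cache (Theorem 3). In this setting, therefore, no change of arithmetic saves even a fixed percentage of the traffic. We know of no earlier result of this kind, even for matrix multiplication.

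Our second contribution removes the stationarity and size assumptions at the price of a constant factor. All five terms of (2) hold for every real algorithm in our model (Theorem 2). Reorderings belong to the model, so this contains the theorem of [DD18]. We do not obtain the constant 2 for nonstationary algorithms, although [CDD+22] do so for reorderings.

Section 2 defines the model. Section 3 reviews matrix multiplication and explains the method there. Section 4 proves the lower bounds, and Section 5 gives the matching tiling. Section 6 treats inputs that have been transformed in advance.

## 2 CNN Model

As in [DD18], assume $\sigma_w\le R\le\sigma_wW$ and $\sigma_h\le S\le\sigma_hH$. A *variable* is an entry of $Image$ or $Filter$ used in (1), and an *output* is an entry of $Out$. Each of the $N$ iterations contributes a *term* $xf$ to an output $y$. Any two of $x,f,y$ determine the term.

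The *tap* of a term is $(c,r,s)$, and its *phase* is $(r\bmod\sigma_w,\ s\bmod\sigma_h)$. Each variable occurs in only one phase. The number of pairs $(r,s)$ of phase $\beta=(i,j)$ is

$$
\rho_\beta=\lceil (R-i)/\sigma_w\rceil\,\lceil (S-j)/\sigma_h\rceil .
$$

Put

$$
\rho=\lceil R/\sigma_w\rceil\lceil S/\sigma_h\rceil,\qquad \Gamma=\sum_\beta\sqrt{\rho_\beta},\qquad L=BCKWH\,\Gamma/\sqrt M .
$$

Then $\rho/4\le\rho_\beta\le\rho\le4RS/(\sigma_w\sigma_h)$. Give each term of phase $\beta$ the *mass* $\rho_\beta^{-1/2}$. The terms of one output have total mass $C\Gamma$, and all terms together have mass $L\sqrt M$.

The cache holds $M$ elements of a field $\mathbb F$. Both the cache and $Out$ start at zero. An *algorithm* is a fixed sequence of transfers of two kinds:

- a *read* copies a variable into a cache word;
- an *add* adds a cache word to an output.

Between transfers, the contents of the cache may be replaced by a function of themselves. Each add is labelled with a set of terms of its output, and the labels partition the $N$ terms. The algorithm is *correct* on an input if every add contributes the sum of its terms. With one add per output, this just says that the answer is right. Outputs are never read back.

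We consider two classes.

- **Real algorithms.** Here $\mathbb F=\mathbb R$, the maps applied to the cache are $C^2$ on open domains, and the algorithm is correct on a nonempty open set of inputs.
- **Finite-field algorithms.** Here $\mathbb F=\mathbb F_q$ for any $q$, the maps are arbitrary, and the algorithm is correct with probability at least $2/3$ on a uniformly random input.

Let $T_I,T_F,T_O$ be the numbers of image reads, filter reads and adds, and let $T$ be their sum.

Every reordering of (1) gives a real algorithm with no more transfers. Replace each store of an output by an add followed by zeroing the cache copy, and replace each load of an output by a zero.

Our bounds also cover the worst-case cost of real programs that branch on signs of continuous functions of the cache. There are countably many labelled paths. The inputs on which a given one is followed and is correct form a locally closed set, so by Baire's theorem one of these sets has interior. Similarly, randomized finite-field algorithms are covered by fixing their coins.

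An additional scratch area of $Z$ words is covered by replacing $M$ with $M+Z$. Some restriction on main memory is necessary, since Strassen's method with unlimited scratch space beats (2) when $R=S=1$ [BDHS12].

## 3 Review of Matrix Multiplication

When $R=S=1$, the layer is a matrix product. Reorderings of the classical $n\times n$ product need $\Omega(n^3/\sqrt M)$ transfers [HK81], and the sharp leading term is $2n^3/\sqrt M$ [SLLG17].

Algorithms with free arithmetic are the subject of time-space tradeoffs [Tom80, BC82]. With read-only inputs and write-only outputs, Abrahamson [Abr91] proved $\Omega(n^3/\sqrt M)$ for matrix multiplication and $\Omega(n^2/M)$ for a single convolution of length $n$. Quantum versions appear in [BKW24]. These results allow data-dependent accesses over finite domains, which ours do not, but they do not give the leading constant. For matrix multiplication, Theorem 1 gives $(2-o(1))n^3/\sqrt M$ when $M\to\infty$, $M=o(n^2)$, and each output is written once.

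The usual time-space argument says that an interval producing $2M$ outputs must read nearly all the variables of $M$ of them. This yields only half of the correct bound, because it ignores whether the two factors of a term are read at about the same time.

We detect this with mixed second derivatives over $\mathbb R$, and with the discrepancy of inner products [CG88] over $\mathbb F_q$. An ordering of the variables, in the manner of Sawin and Tao [ST16], turns the resulting rank bounds into statements about individual terms. We then count one tap at a time, much as Jukna [Juk10] counts one row at a time for depth-two circuits.

## 4 Communication Lower Bounds

### 4.1 Lower bounds for CNNs

**Theorem 1.** *Consider a sequence of layers and cache sizes with $M\to\infty$ and*

$$
|Image|+|Filter|+|Out|=o(L).\tag{3}
$$

*Then $T\ge(2-o(1))L$ for*

*(a) real or finite-field algorithms with $T_O=O(|Out|)$, and*

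*(b) real algorithms with $T_I=o(L)$ or $T_F=o(L)$.*

**Theorem 2.** *For every layer and every $M$, every real algorithm satisfies*

$$
T\ge\max\Big(|Image|+|Filter|+|Out|,\ \frac{N}{10M},\ \frac{N}{10\sqrt{\rho M}}\Big).
$$

Condition (3) says that the fifth term of (2) dominates the first three. Under it, cases (a) and (b) include every real algorithm with a stationary array. Theorem 2 implies (2) because $\rho\le4RS/(\sigma_w\sigma_h)$.

### 4.2 Three lemmas

The first lemma is a weighted form of the small-filter inequality in [DD18, Lemma 4.2].

**Lemma 4.1.** *A set of terms involving $n_I$ image variables, $n_F$ filter variables and $n_O$ outputs has mass at most $\sqrt{n_In_Fn_O}$.*

*Proof.* Let $V_\beta$ be its terms of phase $\beta$, and let them involve $n_{I,\beta}$ image variables and $n_{F,\beta}$ filter variables. By Cauchy–Schwarz, at least $|V_\beta|^2/n_O$ ordered pairs from $V_\beta$ share an output. Such a pair is determined by the image variable of the first term, the filter variable of the second, and the output. The two variables fix $b$ and $k$, and leave at most $\rho_\beta$ choices of $(w,h)$. Hence

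$$
|V_\beta|\rho_\beta^{-1/2}\le\sqrt{n_{I,\beta}\,n_{F,\beta}\,n_O}.
$$

Sum over $\beta$ and apply Cauchy–Schwarz again. ∎

Applied to all terms, the lemma gives $|Image|\,|Filter|\,|Out|\ge ML^2$. So (3) implies $M=o(|Out|)$ and $M=o(L)$.

Call a row of a matrix a *pivot* if it is not in the span of the earlier rows, and define pivot columns likewise. A matrix of rank $\ell$ has $\ell$ of each. The *corner* of position $(i,j)$ consists of the positions $(i',j')$ with $i'\le i$ and $j'\le j$.

**Lemma 4.2.** *Each position has a "forced value", which is a fixed function of the other entries in its corner, such that every entry outside the pivot rows and pivot columns equals its forced value.*

*Proof.* If neither row $i$ nor column $j$ is a pivot, then deleting both from the corner preserves its rank. At most one value of entry $(i,j)$ has this property. To see this, take a maximal nonsingular submatrix of what remains, possibly empty, and border it by row $i$ and column $j$. The resulting determinant must vanish, and it is a nonconstant affine function of the entry. Define the forced value to be this value if it exists, and zero otherwise. ∎

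To order rows and columns, we assign *keys* in $\mathbb Z^5$, compared lexicographically:

$$
\begin{aligned}
\operatorname{key}Image(i,j,c,b)&=(b,0,c,i,j),\\
\operatorname{key}Filter(k,r,s,c)&=(0,k,-c,-r,-s),\\
\operatorname{key}Out(k,h,w,b)&=(b,k,0,\sigma_ww,\sigma_hh).
\end{aligned}
$$

Keys are distinct within each array. If $xf$ is a term of $y$, then

$$
\operatorname{key}y=\operatorname{key}x+\operatorname{key}f.\tag{4}
$$

An add inherits the key of its output, and ties between adds are broken in a fixed way.

**Lemma 4.3.** *Put $\gamma=1$ for real algorithms and $\gamma=200$ for finite-field algorithms. In any interval of the execution, one can delete at most $\gamma M$ adds so that the terms of the interval's remaining adds contain, from each input array, at most $\gamma M$ variables not read in the interval.*

*Proof.* Form a matrix $A$ whose rows are the adds of the interval, by increasing key. Its columns are the unread filter variables, by decreasing key. Entry $(o,f)$ is $x$ if $xf$ is a term of $o$, in which case we call it *occupied*. All other entries are zero.

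By (4), the other occupied entries in the corner of an entry $x$ have smaller keys. (Another add to the same output has a zero in column $f$.) So the forced value of this entry does not depend on $x$. Define $A'$ in the same way for the unread image variables.

In the real case, $[A\ A']$ is the Jacobian of the adds with respect to the unread variables. These variables act only through the cache at the start of the interval, so the rank is at most $M$. Outside a null set of inputs, no occupied entry of $A$ or $A'$ equals its forced value. At such an input, delete the pivot rows of $[A\ A']$, which include those of $A$ and of $A'$. By Lemma 4.2, the remaining occupied entries of each matrix lie in its at most $M$ pivot columns.

In the finite case, take a largest set of occupied positions of $A$ with no two in a row or column, say of size $\nu$. Each of these entries equals its forced value with probability $1/q\le1/2$. By Markov's inequality, except with probability at most $5/9$, at least $\nu/10$ of them do not. In that event Lemma 4.2 gives $\operatorname{rank}A\ge\nu/20$.

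Now fix everything but the unread filter variables. The correct vector of adds is uniform on $q^{\operatorname{rank}A}$ values, while the algorithm can produce at most $q^M$ values. Thus

$$
2/3\le5/9+q^{M-\nu/20},
$$

so $\nu\le20(M+4)\le100M$. By König's theorem, at most $100M$ rows and columns cover the occupied positions of $A$. The same holds for $A'$. Delete the rows of both covers. ∎

### 4.3 Proof of the lower bound $2L$ for a stationary output

Fix $\varepsilon\in(0,1)$, and put $d=\lceil\varepsilon M\rceil$ and $n=\lceil\varepsilon^{-2}\rceil$. Cut the execution into *rounds* with $d$ adds each, except that the last may have fewer. Group the rounds into *windows* of $n$ consecutive rounds, padding the last window with empty rounds.

Fix a window, with rounds $1,\dots,n$ and with $t$ reads. Let $O$ be its set of adds, ordered by key, and let $\Delta\in\mathbb F^O$ be their correct values. The *pattern* of a variable is the set of rounds of this window in which it is read. For $J\subseteq\{1,\dots,n\}$, a term is *confined to $J$* if the patterns of its two variables intersect inside $J$.

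For $\xi\in\mathbb F^O$ and patterns $P,Q$, define a matrix $E_{PQ}(\xi)$. Its rows are the image variables of pattern $P$ and its columns are the filter variables of pattern $Q$, both by increasing key. Entry $(x,f)$ is $\xi_o$ if $xf$ is a term of $o\in O$, and zero otherwise. Put

$$
\theta=M+|J|(M+d),\qquad \ell=2(n+1)(M+d)+4,
$$

$$
\Xi=\{\xi:\ \operatorname{rank}E_{PQ}(\xi)\le\ell\text{ whenever }P\cap Q\subseteq J\}.
$$

**Lemma 4.4.** *For a real algorithm, $\Xi$ contains a subspace of codimension at most $\theta$. For a finite-field algorithm, $|\Xi|\ge q^{|O|-\theta-2}$.*

*Proof.* Let $z_0,\dots,z_n$ be the cache contents at the boundaries of the rounds. Let $v_i$ be the variables read in round $i$, and let $\Delta_i$ be the values added in it. Then $(z_i,\Delta_i)=\Phi_i(z_{i-1},v_i)$ for a map $\Phi_i$ with at most $M+d$ components.

*Real case.* Fix a point of the open set of correctness. Let $\eta,\eta'$ be input directions along which the first derivatives of $z_0,\dots,z_{n-1}$ vanish. Write a double prime for the mixed second derivative along $\eta,\eta'$. The chain rule gives

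$$
(z_i'',\Delta_i'')=(\partial_z\Phi_i)\,z_{i-1}''+e_i,\qquad e_i=\partial_v^2\Phi_i\big[\eta|_{v_i},\,\eta'|_{v_i}\big].
$$

Unrolling this recurrence yields

$$
\Delta''=G_0z_0''+\sum_{i=1}^nG_ie_i .
$$

The matrices $G_i$ do not depend on $\eta,\eta'$. The matrix $G_0$ has $M$ columns, and each of the others has at most $M+d$.

Let $\xi$ be orthogonal to the columns of $G_0$ and of every $G_i$ with $i\in J$. This imposes at most $\theta$ conditions. Suppose $P\cap Q\subseteq J$, that $\eta$ is supported on image variables of pattern $P$, and that $\eta'$ is supported on filter variables of pattern $Q$. Then $e_i=0$ for $i\notin J$, so

$$
\eta^{\mathsf T}E_{PQ}(\xi)\,\eta'=\xi\cdot\Delta''=0 .
$$

This bilinear form therefore vanishes on a product of two subspaces, each of codimension at most $nM$. Its rank is at most $2nM\le\ell$.

*Finite case.* Let $u$ list possible values of $z_0$ and of $(z_i,\Delta_i)$ for $i\in J$. Let $u'$ list possible values of $(z_i,\Delta_i)$ for $i\notin J$. Let $Y_{uu'}$ be the set of inputs for which the listed values satisfy $(z_i,\Delta_i)=\Phi_i(z_{i-1},v_i)$ for every $i\notin J$. For fixed $u$, these sets partition the inputs.

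If the algorithm is correct on an input, that input lies in some $Y_{uu'}$ whose listed adds equal $\Delta$. Expanding this equality with a nontrivial additive character $\chi$ gives

$$
\frac23\le q^{-|O|}\sum_{\xi}\ \sum_{u,u'}\big|\mathbb E\,[\mathbf 1_{Y_{uu'}}\,\chi(\xi\cdot\Delta)]\big|.\tag{5}
$$

For $\xi\in\Xi$, bound the inner sum by the number of choices of $u$, which is at most $q^\theta$.

For $\xi\notin\Xi$, choose $P,Q$ with $P\cap Q\subseteq J$ such that $E=E_{PQ}(\xi)$ has rank above $\ell$. Fix all variables except the vector $\mathbf x$ of image variables of pattern $P$ and the vector $\mathbf f$ of filter variables of pattern $Q$. No round outside $J$ reads from both vectors. So the quantity being averaged has the form $\varphi(\mathbf x)\psi(\mathbf f)\chi(\mathbf x^{\mathsf T}E\mathbf f)$ with $|\varphi|,|\psi|\le1$. By Cauchy–Schwarz, the squared modulus of its mean is at most

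$$
\Pr_{\mathbf f,\mathbf f'}[E(\mathbf f-\mathbf f')=0]\le q^{-\ell}.
$$

There are at most $q^{(n+1)(M+d)}$ pairs $(u,u')$, so the inner sum in (5) is at most $q^{-2}\le1/4$.

Thus $2/3\le q^{\theta-|O|}|\Xi|+1/4$, which proves the claim. ∎

Apply Lemma 4.3 to the window. Its undeleted adds involve at most $t+200M$ variables from each input array.

**Lemma 4.5.** *For each $J$ there is a set $O_J$ of at most $(1+\varepsilon)(\theta+2)$ adds with the following property. The terms confined to $J$ that lie in undeleted adds of $O\setminus O_J$ have mass at most $\kappa M\sqrt{t+M}$, where $\kappa$ depends only on $\varepsilon$.*

*Proof.* Choose $\delta\in(0,1/2)$ with $H_2(\delta)+\delta\le\varepsilon/(1+\varepsilon)$, where $H_2$ is the binary entropy. Let $\xi$ be a standard Gaussian on the subspace of Lemma 4.4 in the real case, and uniform on $\Xi$ in the finite case. Put $o$ in $O_J$ if some function of the earlier coordinates of $\xi$ predicts $\xi_o$ with error probability below $\delta$.

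In the real case, at most $\theta$ coordinates are linear combinations of earlier ones on the subspace. Every other coordinate has a continuous conditional distribution, so $|O_J|\le\theta$.

In the finite case, measure entropy in base $q$. Lemma 4.4 and the chain rule give

$$
\sum_o\big(1-\mathsf H(\xi_o\mid\text{earlier coordinates})\big)\le\theta+2 .
$$

All summands are nonnegative. By Fano's inequality, those with $o\in O_J$ are at least $1/(1+\varepsilon)$. This bounds $|O_J|$.

Now let $xf$ be a term confined to $J$ in an add $o\notin O_J$, and let $P,Q$ be the patterns of its variables. Entry $(x,f)$ of $E_{PQ}(\xi)$ is $\xi_o$. By (4), the other entries in its corner are zeros or earlier coordinates. So with probability at least $\delta$ the entry differs from its forced value, and then $x$ or $f$ is a pivot of $E_{PQ}(\xi)$.

For each $\xi\in\Xi$, the matrices with $P\cap Q\subseteq J$ have at most $4^n\ell$ pivots in each array altogether. By Lemma 4.1, the terms of undeleted adds that contain one of these pivots have mass at most

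$$
2\sqrt{4^n\ell\,(t+200M)\,nd}.
$$

Take expectations and divide by $\delta$. Since $\ell$ and $nd$ are $O_\varepsilon(M)$, the result follows. ∎

*Proof of Theorem 1(a).* Consider a tap $\alpha=(c,r,s)$ of phase $\beta$. Let $a_{i\alpha}$ be the number of image variables of channel $c$ and phase $\beta$ read in round $i$. Let $a'_{i\alpha}$ be the number of variables $Filter(\cdot,r,s,c)$ read in round $i$. Choose

$$
J=\{i:\ a_{i\alpha}a'_{i\alpha}>M+d\}.
$$

At most $\sum_{i\notin J}a_{i\alpha}a'_{i\alpha}$ terms of tap $\alpha$ are not confined to $J$. Each add in $O_J$ has at most one term of tap $\alpha$. So, apart from terms in deleted adds and terms counted by Lemma 4.5, the window has at most

$$
(1+\varepsilon)\Big(M+2+\sum_i\min(M+d,\ a_{i\alpha}a'_{i\alpha})\Big)
\le6M+(1+\varepsilon)\sqrt{M+d}\,\sum_i\sqrt{a_{i\alpha}a'_{i\alpha}}
$$

terms of tap $\alpha$.

The $\rho_\beta$ taps with a given channel and phase share one value $a$ of $a_{i\alpha}$. Summing over these taps,

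$$
\sum_\alpha\rho_\beta^{-1/2}\sqrt{a\,a'_{i\alpha}}\le\Big(a\sum_\alpha a'_{i\alpha}\Big)^{1/2}\le\frac12\Big(a+\sum_\alpha a'_{i\alpha}\Big).
$$

Over all channels, phases and rounds, the right side sums to at most $t/2$. The deleted adds have mass at most $200MC\Gamma$, and there are $2^n$ possible sets $J$. Hence the terms of the window have mass at most

$$
206\,MC\Gamma+2^n\kappa M\sqrt{t+M}+(1+\varepsilon)\sqrt{M+d}\;t/2.\tag{6}
$$

Let there be $m$ windows, and let $T_O\le g|Out|$ for a constant $g$. Since $nd\ge M/\varepsilon$ and $M=o(|Out|)$, eventually

$$
mM\le\varepsilon T_O+M\le2\varepsilon g|Out|=o(L).
$$

Sum (6) over the windows, apply Cauchy–Schwarz to its middle term, and divide by $\sqrt M$. For large $M$ this gives

$$
L\le412\,g\varepsilon L+2^n\kappa\sqrt{mM(T+mM)}+(1+\varepsilon)\sqrt{1+2\varepsilon}\;T/2 .
$$

We may assume $T\le2L$, so the middle term is $o(L)$. Pass to the limit along the sequence, and then let $\varepsilon\to0$. ∎

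### 4.4 Proof of the lower bounds $N/(10M)$ and $N/(10\sqrt{\rho M})$

Consider a real algorithm. Its partial sums may now have very different lengths, so no single window size suits them all. We work with one instant instead.

Every variable in an add is read before that add, since the value added depends on it. This already gives $T\ge|Image|+|Filter|+|Out|$.

Number the transfers in time order, and let $v$ be a variable occurring in an add $o$. Call $(o,v)$ *pending at time $p$* if $o$ comes after $p$ and the last read of $v$ before $o$ is at or before $p$.

**Lemma 4.6.** *The pairs pending at any given time are covered by at most $4M$ adds and variables.*

The proof substitutes matrices for variables, a device from the study of noncommutative rank (see [FR04]).

*Proof.* By König's theorem, it suffices to bound the size $\nu$ of a matching $(o_1,v_1),\dots,(o_\nu,v_\nu)$ of pending pairs. List it in the time order of the adds, and let $\Delta_j$ be the value of $o_j$.

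None of $v_j,\dots,v_\nu$ is read between $p$ and $o_j$. So these variables influence $\Delta_j$ only through the cache at time $p$. The chain rule gives

$$
\partial\Delta_j/\partial v_i=(UV)_{ji}\qquad(i\ge j),
$$

where $U$ and $V$ are $C^1$ matrix functions of the input, of sizes $\nu\times M$ and $M\times\nu$.

For each variable $u$, let $A_u(j,i)=1$ if $uv_i$ is a term of $o_j$, and let it be zero otherwise. Differentiate with respect to $u$ at a fixed point. This shows that $A_u$ agrees on and above the diagonal with

$$
\tilde A_u=(\partial_uU)V+U(\partial_uV).
$$

Each $A_u$ has at most one 1 in each row and column. Each diagonal position holds a 1 for exactly one $u$.

Choose a permutation $\pi_u$ with $\pi_u(j)=i$ whenever $A_u(j,i)=1$. Define a bijection $\omega\mapsto\omega'$ of $\{0,1\}^\nu$ by

$$
\omega'_{\pi_u(j)}=\begin{cases}\omega_j&\text{if }\pi_u(j)=j,\\ 1-\omega_j&\text{otherwise.}\end{cases}
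$$

Let $\Pi_u$ be its permutation matrix, with ones at the positions $(\omega,\omega')$. The matrix

$$
\sum_u\tilde A_u\otimes\Pi_u=\Big(\sum_u\partial_uU\otimes\Pi_u\Big)(V\otimes I)+(U\otimes I)\Big(\sum_u\partial_uV\otimes\Pi_u\Big)
$$

has rank at most $2M\cdot2^\nu$.

Keep its rows $(j,\omega)$ with $\omega_j=1$ and its columns $(i,\omega')$ with $\omega'_i=1$. Every block with $i>j$ becomes zero, because $A_u(j,i)=1$ makes $\Pi_u$ flip the relevant bit. Every diagonal block becomes a permutation matrix of size $2^{\nu-1}$. The rank is therefore at least $\nu2^{\nu-1}$, and so $\nu\le4M$. ∎

**Lemma 4.7.** *Let $D_I,D_F,D_O$ be positive integers. Suppose that all three exceed $4M$, or that all three pairwise products exceed $16\rho M$. Then any $n_O$ adds together contain at most $2D_IT_I+2D_FT_F+D_On_O$ terms.*

*Proof.* We use two facts about the layer.

(i) An image variable and a filter variable occur together in at most $\rho$ outputs, as in Lemma 4.1.

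(ii) If $u$ and $v$ belong to different arrays, then at most $4\rho$ variables $u'$ form a term with $u$ and share an output with $v$. Indeed, $u$ fixes the input channel and the phase of $u'$. If $u'$ is a filter variable, then $v$ fixes its $k$, leaving at most $\rho$ choices. Otherwise $v$ fixes its $b$ and confines its position to a $(2R-1)\times(2S-1)$ box, leaving at most $4\rho$ choices.

For each term of the chosen adds, consider the last reads of its two variables before its add. Call them its *early* and *late* reads, in time order. Give each read the quota $D_I$ or $D_F$, according to its array. Discard terms in two steps, taking all available terms when there are too few.

1. From each add, discard the $D_O$ terms whose early reads come first.
2. For each read, consider the remaining terms for which it is the early read. Discard its quota of them, choosing those whose adds come last.

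If the claimed bound fails, more than $D_IT_I+D_FT_F$ terms remain. Then some read, say of the variable $u$ at time $p$, is the late read of at least its quota of remaining terms. Let $D_1$ be this quota, $D_2$ the quota of the other array, and $D_3=D_O$.

Take $D_1$ such terms $uu_i$. The variables $u_i$ are distinct, and their early reads precede $p$. At the early read of $uu_i$, step 2 discarded $D_2$ terms $\tau_{ij}$. These contain $u_i$, have distinct outputs for fixed $i$, and lie in adds $o_{ij}$ after $p$. From $o_{ij}$, step 1 discarded $D_3$ terms whose early reads also precede $p$. Let $v_{ijl}$ be the variables of those reads, which are distinct for fixed $i,j$.

All $D_1D_2D_3$ triples $(i,j,l)$ give pairs $(o_{ij},v_{ijl})$ pending at $p$. We bound how many triples one vertex can cover.

- An add covers at most $\min(D_1,4\rho)D_3$. Each $i$ allows at most one $j$, and (ii), with $v$ equal to one of the $u_i$ in the add, limits the number of $i$.
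- A variable in the array of $u$ covers at most $D_1\min(D_2,\rho)$, by (i).
- A variable in the other array covers at most $\min(D_1,4\rho)D_2$, by (ii).

By Lemma 4.6, $D_1D_2D_3$ is at most $4M$ times one of these three quantities. In each case some $D_i$ is at most $4M$ and some pairwise product is at most $16\rho M$. This contradicts the hypothesis. ∎

*Proof of Theorem 2.* Apply Lemma 4.7 to all adds, with all three integers equal to $\lfloor4\min(M,\sqrt{\rho M})\rfloor+1$. It gives $N\le10\min(M,\sqrt{\rho M})\,T$. ∎

### 4.5 Proof of the lower bound $2L$ for a stationary input

We prove Theorem 1(b) for $T_F=o(L)$. The other case is identical with the arrays exchanged. We may assume $T\le2L$.

Fix $\varepsilon\in(0,1)$ and put $d=\lceil\varepsilon M\rceil$. Cut the execution into $m\le T_F/d+1$ intervals, each with at most $d$ filter reads. Then $mM=o(L)$. Apply Lemma 4.3 to each interval.

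In an interval of $t$ transfers, the undeleted adds involve at most $M+d$ filter variables. Their image variables and outputs number at most $t+M$ together. By Lemma 4.1, the undeleted adds of all intervals have total mass at most $\sqrt{M+d}\,(T+mM)/2$.

There are at most $mM=o(L)$ deleted adds. Apply Lemma 4.7 to them with

$$
D_I=\lceil\varepsilon\sqrt{\rho M}\rceil,\qquad D_F=D_O=\lceil17\sqrt{\rho M}/\varepsilon\rceil .
$$

They contain at most $(4\varepsilon+o(1))L\sqrt{\rho M}$ terms, each of mass at most $2/\sqrt\rho$. Adding the two contributions and dividing by $\sqrt M$ gives

$$
L\le\sqrt{1+2\varepsilon}\;T/2+(8\varepsilon+o(1))L .
$$

Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## 5 Communication Optimal Algorithms

The matching algorithm is the familiar tiling that keeps a block of outputs in cache (see, for example, [CHW20]). We run it separately for each value of $\rho_\beta$.

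**Theorem 3.** *Assume (3), $\rho=o(M)$, $R=o(\sigma_wW)$ and $S=o(\sigma_hH)$. Over any field, some reordering of (1) has $T_O\le4|Out|$ and $T\le(2+o(1))L$.*

*Proof.* The numbers $\rho_\beta$ take at most four values. For each value $\rho'$, we make one pass that handles all phases with $\rho_\beta=\rho'$.

Let the integer $\lambda$ tend to infinity sufficiently slowly. Cover the output positions of each image by cells of size $\lambda\lceil R/\sigma_w\rceil\times\lambda\lceil S/\sigma_h\rceil$. There are $(1+o(1))BWH/(\lambda^2\rho)$ cells. For one channel and phase, a cell needs at most $(\lambda+1)^2\rho$ image variables.

Put the cells in groups of $\lfloor\sqrt{\rho'M}/(\lambda^2\rho)\rfloor$, and the output channels in groups of $\lfloor(1-1/\lambda)\sqrt{M/\rho'}\rfloor$. A tile is one group of each kind. Both group sizes tend to infinity because $\rho=o(M)$. Both numbers of groups do too, because (3) gives $BWH/\sqrt{\rho M}\to\infty$ and $K\sqrt{\rho/M}\to\infty$. So there are $(1+o(1))|Out|/M$ tiles.

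For each tile, keep its at most $(1-1/\lambda)M$ accumulators in cache. For each channel and each phase of the pass, read the required image and filter variables and accumulate their terms. This takes at most $(2+o(1))\sqrt{\rho'M}$ reads, which fit in the remaining cache. When the tile is finished, add its accumulators to $Out$.

The total number of reads is at most

$$
(2+o(1))\frac{|Out|}{M}\,C\sum_\beta\sqrt{\rho_\beta M}=(2+o(1))L,
$$

and there are at most $4|Out|=o(L)$ adds. ∎

Under the hypotheses of Theorem 3, the least cost of a real algorithm with a stationary array is therefore $(2+o(1))L$. The same is true of finite-field algorithms with a stationary output.

The proofs in [DD18, CDD+22] treat $R/\sigma_w$ and $S/\sigma_h$ as integers. When they are not, $\Gamma$ is smaller than $(RS\sigma_w\sigma_h)^{1/2}$, and Theorem 3 shows that $\Gamma$ is the correct factor. For $R=S=11$ and $\sigma_w=\sigma_h=4$, it is $(3\sqrt3+\sqrt2)^2\approx43.7$ rather than $44$.

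## 6 Application to Pretransformed Inputs

Implementations often store Winograd or Fourier transforms of the inputs in main memory. We model this by letting a read fetch any fixed linear form in the image variables, or any fixed linear form in the filter variables. Computing and storing these forms is free.

**Theorem 4.** *With such reads, every real algorithm with one add per output satisfies $T\ge(1-2M/|Out|)\,L$.*

*Proof.* Consider an interval with $t_I$ image reads and $t_F$ filter reads. The filter forms that it reads vanish on a subspace of codimension at most $t_F$. Order the filter variables by decreasing key. Choose a basis of this subspace whose last nonzero coordinates equal 1 and occur at distinct variables. Index the basis by those variables, which omit at most $t_F$ of the filter variables. Do the same for the image.

Repeat the real case of Lemma 4.3, differentiating along these basis vectors. The joint Jacobian still has rank at most $M$. If $xf$ is a term of $o$, then entry $(o,f)$ is $x$ plus a combination of variables of smaller key. The rest of its corner involves only variables of smaller key, so the argument is unchanged. After deleting at most $M$ adds, the others involve at most $t_I+M$ image variables and $t_F+M$ filter variables.

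If the interval has $2M$ adds, apply Lemma 4.1 to $M$ undeleted ones:

$$
MC\Gamma\le\sqrt{M(t_I+M)(t_F+M)}\le\sqrt M\,(t_I+t_F+2M)/2 .
$$

So the interval has at least $2\sqrt M\,C\Gamma$ transfers. There are $\lfloor|Out|/(2M)\rfloor$ disjoint intervals of this kind, which gives the bound. ∎

Thus, under the hypotheses of Theorem 3, free linear preprocessing saves an algorithm with one add per output at most a factor $2+o(1)$.

## 7 Conclusions and Future Work

When main memory holds only inputs and partial sums, the bound of Demmel and Dinh holds for arbitrary smooth arithmetic. If, in addition, one array is stationary and the layer is large with small filters, ordinary tiling is optimal to leading order. Several questions remain open.

**No stationary array:** When all three arrays carry comparable traffic, Theorem 2 gives the right order but not the constant. We do not know whether new arithmetic can beat 2 there.

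**Lower-order terms:** The constant $\kappa$ grows exponentially in $\varepsilon^{-2}$. A better dependence would make Theorem 1 informative at practical cache sizes.

**Other settings:** For arbitrary arithmetic, we have not determined the constant for large filters, for pretransformed inputs, or for data-dependent accesses over finite fields.
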